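# How Many Faulty Clients Can Barycentric Reward Fusion Ignore?

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated inverse reinforcement learning (IRL), a server must combine rewards from clients, some of which may have failed. Millard and Baheri (2026) fuse the rewards by adding a constant shift, normalizing, and taking a Wasserstein barycenter on a state–action lattice. The shift serves only to make the rewards positive. This paper shows that it also determines the breakdown point of the method. Let the shift be $\rho$ times the largest uploaded magnitude, and let the longest axis of the lattice have $L$ points. In every dimension, the breakdown point is $1/(2(L-1))$ for $\rho$ close to $1$, is asymptotic to $\rho/L$ for $1\ll\rho\ll L$, and equals $1/2$ if and only if $\rho\ge\lceil L^2/2\rceil/L$. The proof rests on a new dimension-free estimate for optimal transport. In its continuum form, the Brenier map between densities $\mu,\nu$ on the unit cube moves each coordinate by at most $\tanh\big(\tfrac14(\operatorname{osc}\log\mu+\operatorname{osc}\log\nu)\big)$, and this is sharp.

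## 1. Introduction

A fleet of robots that learns a shared reward has to cope with bad uploads. A client may stop training early, diverge, or be compromised, and the server cannot inspect its data. Under parameter averaging, one such client can move the global reward arbitrarily far.

Millard and Baheri (2026) propose barycentric fusion as a more stable alternative, and argue that no one weak client can take it over. Their error bound, however, contains the errors of all clients, so it gives no protection when one error is large. There is also reason for doubt, since Wasserstein barycenters on $\mathbb R^m$ are as fragile as the mean. Reward fusion differs from that setting in two respects: the barycenter is confined to a lattice, and a constant is first added to every input. We ask how many faulty clients the method tolerates, and how the answer depends on this constant.

The two features work together. A large shift makes the inputs nearly uniform, so optimal plans move mass by only a few lattice steps. At that scale the quadratic cost behaves like a linear one, and the barycenter behaves like a median. The difficulty is to bound the number of steps, uniformly over all inputs and with the right constant. Our contributions are:

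1. A dimension-free bound on the displacement and potentials of lattice optimal transport (Theorem 2), which yields a sharp bound for Brenier maps (Corollary 4).
2. An error bound for the fused reward in which the errors of faulty clients do not appear (Theorem 5).
3. Upper and lower bounds on the breakdown point at every shift (Theorem 6). They are always within a factor of three, agree asymptotically, and give the exact shift at which the breakdown point reaches $1/2$.

## 2. Related Work

Parameter averaging (McMahan et al., 2017) has breakdown point zero in the sense of Donoho and Huber (1983), which motivates median-based aggregation (Pillutla et al., 2022). Bonnet-Weill et al. (2026) prove that classical, entropic and Sinkhorn barycenters on $\mathbb R^m$ share this weakness. Known remedies change the objective, using $W_1$ (Carlier et al., 2024), a Huber cost (Cardoso-Perelló and González-Sanz, 2026) or a truncated metric (Cheng and Liu, 2026). The first two attain breakdown point $1/2$, and the proof of Theorem 5 adapts the standard argument for medians. In those works the potentials are Lipschitz because the cost is. We keep the quadratic cost, so the Lipschitz bound must come from the marginals.

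Engquist and Yang (2020) observed that adding a constant to one-dimensional signals gives $W_2$ a Huber-type behavior. On a finite space, $W_2^2$ acts like a dual Lipschitz norm under small perturbations, a fact that underlies the limit laws of Sommerfeld and Munk (2018). Neither work treats barycenters. On a lattice, we find the exact range of density ratios in which $W_2^2$ equals that norm.

Uniform bounds on optimal displacements go back to Bouchitté et al. (2007), with extensions by Jylhä and Rajala (2015), Goldman et al. (2019), and Auricchio and Veneroni (2021). They control the displacement by a power of the transport cost, and depend on the dimension or on the smallest masses. García Trillos and Slepčev (2015) bound $W_\infty$ linearly in the difference of the densities, with a domain-dependent constant. Khudiakova et al. (2024) obtain sharp $W_\infty$ bounds for log-Lipschitz perturbations of strongly log-concave measures, extending a Monge–Ampère argument of Calvez et al. (2023). Our estimate applies to the optimal plan itself, needs no continuity of the densities, and holds for discrete measures. In one dimension, its continuum form reduces to the sharp comparison of total variation with the Hilbert metric (Cohen and Fausti, 2023).

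The proof borrows two ideas. One is the two-point maximum principle (Ishii and Lions, 1990; Andrews and Clutterbuck, 2009), whose probabilistic counterpart was applied to entropic potentials by Greco et al. (2023). The other is the convex minorant from isotonic regression (Barlow et al., 1972).

## 3. Preliminaries & Problem Formulation

This section fixes the transport notation, recalls the fusion rule, and defines two measures of its robustness.

### 3.1 Optimal Transport on a Lattice

For probability vectors $\mu,\nu$ on a finite set and a cost $c$, linear programming duality provides *optimal potentials* $(\varphi,\psi)$ with
$$\psi(y)-\varphi(x)\le c(x,y).\tag{1}$$
Equality holds on the support of every optimal plan. We write $[L]=\{1,\dots,L\}$ and $\operatorname{rat}(\mu)=\max\mu/\min\mu$.

**Assumption 1 (Lattice support).** The state–action space is $X=[L_1]\times\dots\times[L_m]$, with $|X|=n$ and ground metric $d(x,y)^2=\sum_j\delta_j^2(x_j-y_j)^2$, where $\delta_j>0$. The longest axis is the first, and $L:=L_1\ge3$.

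Let $W_2$ be the 2-Wasserstein distance for $d$. Let $W_1$ be the 1-Wasserstein distance for the metric $d_1(x,y)=\sum_j\delta_j^2|x_j-y_j|$. Put $\delta=\min_j\delta_j$ and $\Gamma=\delta^{-2}\sum_j\delta_j^2(L_j-1)$. We have $d_1\le d^2$, and the nonzero values of $d_1$ lie in $[\delta^2,\Gamma\delta^2]$. Hence
$$W_1\le W_2^2,\qquad \tfrac12\delta^2\|p-q\|_1\le W_1(p,q)\le\tfrac12\Gamma\delta^2\|p-q\|_1.\tag{2}$$

### 3.2 Barycentric Reward Fusion

Client $i\in[K]$ uploads $\hat r_i\in\mathbb R^n$ and has weight $\alpha_i>0$, with $\sum_i\alpha_i=1$. Given a shift $\sigma$, set
$$Z(r)=\mathbf 1^\top(r+\sigma\mathbf 1),\qquad T_\sigma(r)=\frac{r+\sigma\mathbf 1}{Z(r)},\qquad p_i=T_\sigma(\hat r_i).$$
The rule analyzed by Millard and Baheri is
$$\bar p\in\operatorname*{arg\,min}_{q\in\Delta_n}\mathcal F(q),\qquad \mathcal F(q)=\sum_i\alpha_iW_2^2(q,p_i),\qquad \bar r_Z=Z\bar p-\sigma\mathbf 1.$$
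The scalar $Z>0$ changes the output by a positive affine map, which does not affect optimal policies. As they do, we take $Z=Z(r^\star)$ when comparing with a reference reward $r^\star$. Otherwise we take $Z=Z(0)=n\sigma$ and write $\bar r=n\sigma(\bar p-p^0)$, where $p^0$ is uniform.

### 3.3 Problem Formulation

The shift must make every upload positive, so it has to grow with the uploads.

**Assumption 2 (Shift rule).** For a fixed $\rho>1$, the server uses $\sigma=\rho\max_i\|\hat r_i\|_\infty$. If all uploads vanish, it returns $0$.

It follows that
$$\operatorname{rat}(p_i)\le\lambda_\rho:=\frac{\rho+1}{\rho-1}.$$

The clients split into an honest set $H$ and a faulty set of total weight $\beta$. Faulty clients may upload any vectors, of any size. The fusion *breaks down* if, with the honest uploads fixed, $\|\bar r\|_1$ is unbounded over the faulty uploads and the choices of barycenter. Taking infima over all $K$, weights and honest uploads, we define two thresholds.

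- The *breakdown point* $\beta^{\rm bd}(\rho)$ is the infimum of the $\beta$ for which the fusion can break down.
- The *exact recovery threshold* $\beta^{\rm ex}(\rho)$ is the infimum of the $\beta$ for which $\bar r_{Z(r^\star)}\ne r^\star$ is possible although every honest client uploads $r^\star$.

Both thresholds are zero for parameter averaging. To state them for the barycenter, define for $\lambda>1$
$$\Lambda(\lambda)=\frac{\sqrt\lambda+1}{\sqrt\lambda-1}=\coth\big(\tfrac14\log\lambda\big),$$
so that $\Lambda(\lambda_\rho)=\rho+\sqrt{\rho^2-1}$ and $\Lambda(\lambda_\rho^2)=\rho$. With $a,b$ ranging over positive integers, define
$$\lambda_c=\min_{a+b\le L-1}\Big(1+\frac1a\Big)\Big(1+\frac1b\Big)=1+\frac{L}{\lfloor (L-1)^2/4\rfloor}.$$
Set $k_-(\lambda)=k_+(\lambda)=1$ if $\lambda\le\lambda_c$. If $\lambda>\lambda_c$, set
$$k_-(\lambda)=\max\Big\{2,\Big\lceil\frac{L-1}{\Lambda(\lambda)}\Big\rceil\Big\},\qquad k_+(\lambda)=\Big\lceil\frac{L-1}{\max\{1,\Lambda(\lambda)-2\}}\Big\rceil .$$
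These will be lower and upper bounds on the worst-case number of lattice steps that mass travels. Since $\max\{1,\Lambda-2\}\ge\Lambda/3$, we have $k_+\le3k_-$.

## 4. Methodology

This section describes the strategy and builds the combinatorial tool that it needs.

### 4.1 From Robustness to Potentials

Suppose the honest clients agree. By (2), moving the barycenter a $W_1$-distance $\theta$ away from them costs at least $(1-\beta)\theta$. If the potentials toward the faulty clients are $(2k-1)$-Lipschitz for $d_1$, the move gains at most $(2k-1)\beta\theta$. It is therefore unprofitable when $\beta<1/(2k)$.

To bound the Lipschitz constant along one axis, we subtract a linear function from the potentials and study the intervals on which they rise the most. An optimal plan sends upper ends of these intervals to upper ends, and supplies lower ends from lower ends. With suitable weights, both mappings contract. Conservation of mass then forces the densities to oscillate.

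### 4.2 Blocks and Slopes

Let $A>0$, and let $f:[N]\to\mathbb R$ satisfy $f(w)-f(u)\le A$ for all $u\le w$. An integer interval $[u,w]$ is *critical* if $f(w)-f(u)=A$. Its *length* is $w-u$, and we call $u$ a *bottom* and $w$ a *top*. A *block* is a critical interval that is maximal under inclusion. We write $N^-(J)$ and $N^+(J)$ for the numbers of bottoms and tops in an interval $J$.

**Lemma 1 (Structure of critical intervals).**

(i) *Blocks are disjoint. Each block has a level $\ell$ such that its bottoms are exactly its points with $f=\ell$, and its tops are exactly its points with $f=\ell+A$.*

(ii) *If all critical intervals have length in $[e,e+R]$, then $N^-(J)+N^+(J)\le R+2$ for every critical $J$.*

(iii) *The bottoms and tops of a block can be covered by disjoint subintervals, called segments, as follows. Each segment $[u,w]$ begins at a bottom and ends at a top. Its slope $\kappa=N^-([u,w])/N^+([u,w])$ satisfies, for $z$ in the block,*
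$$N^-([u,z])\ge\kappa N^+([u,z])\quad(z\ge u),\qquad N^-([z,w])\le\kappa N^+([z,w])\quad(z\le w).$$

*Proof.* (i) If critical intervals $[u,w]$ and $[u',w']$ meet, then $f(w')-f(u)$ and $f(w)-f(u')$ are at most $A$ and sum to $2A$. Both equal $A$, so $f(u)=f(u')$ and the union is critical. Hence blocks are disjoint, and all critical intervals in a block $[u,w]$ start at the value $\ell=f(u)$. Conversely, for $z$ in the block, $[z,w]$ is critical if $f(z)=\ell$, and $[u,z]$ is critical if $f(z)=\ell+A$.

(ii) The interval $J$ has at most $e+R+1$ points. It contains a bottom followed by a top with neither kind of point between them. These two bound a critical interval, so at least $e-1$ points of $J$ are neither bottoms nor tops.

(iii) Read the block from left to right and draw a lattice path, stepping up at each bottom and right at each top. The path starts with an up step and ends with a right step. Its lower convex hull therefore joins its endpoints by edges of finite positive slope. The whole path lies on or above the line through each edge. In particular, the part of the path spanned by an edge starts with an up step and ends with a right step. Take these parts as the segments. The two inequalities say that the path lies on or above the line. ∎

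Give each bottom or top $z$ the slope $\kappa(z)$ of its segment. Then
$$\sum_{z\text{ top}}\kappa(z)^{1/2}=\sum_{z\text{ bottom}}\kappa(z)^{-1/2}=:S(f),\tag{3}$$
because each segment contributes $\sqrt{N^-N^+}$ to both sums.

## 5. Theoretical Results

We first prove the transport estimate and then apply it to fusion.

### 5.1 How Far Mass Travels

The estimate concerns one axis and allows any cost in the remaining variables. Let $N\le L$, let $Y$ be a finite set, and call each set $[N]\times\{x'\}$ a *line*. Consider the cost
$$c\big((s,x'),(t,y')\big)=h(t-s)+c'(x',y')$$
on $[N]\times Y$. Here $c'$ is arbitrary and $h:\mathbb Z\to\mathbb R$ is even. For some integer $\omega\ge1$, the function $h$ is affine with slope $\tau_j$ on $\{(j-1)\omega,\dots,j\omega\}$, where $0<\tau_1<\tau_2<\cdots$. The cost $h(v)=v^2$ has $\omega=1$ and $\tau_j=2j-1$.

**Theorem 2 (Dimension-free displacement bound).** *Let $\mu,\nu$ be strictly positive probability vectors on $[N]\times Y$. Suppose that the ratio of two values on a common line is at most $\lambda_\mu$ for $\mu$ and at most $\lambda_\nu$ for $\nu$. Let $\lambda>1$ satisfy $\lambda_\mu\lambda_\nu\le\lambda$. Let $k\ge1$ be an integer such that either*

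(a) *$k\max\{\omega,\ \omega\Lambda(\lambda)-2\}>L-2$, or*

(b) *$k=\omega=1$ and $\lambda<\lambda_c$.*

*Then every optimal potential satisfies $|\varphi(s+1,x')-\varphi(s,x')|\le\tau_k$, and every optimal plan is supported on $|t-s|\le k\omega$.*

*Proof.* Fix optimal potentials $(\varphi,\psi)$ and an optimal plan $\pi$.

(1) *Tilting.* Fix $j\ge1$ and put $v_0=(j-1)\omega$, $v_1=j\omega$ and $V=\{v_0,\dots,v_1\}$. Let $h_0=\min_v(h(v)-\tau_jv)$ and $\tilde h(v)=h(v)-\tau_jv-h_0$. By convexity, $\tilde h$ is nonnegative, vanishes exactly on $V$, and is nonincreasing on $\{v\le v_1\}$. Set
$$f(s,x')=\varphi(s,x')-\tau_js,\qquad g(t,y')=\psi(t,y')-\tau_jt-h_0.$$
Let $A_j\ge0$ be the largest rise of $f$ or $g$ over an interval $[u,w]$, $u\le w$, of any line.

In Steps 2–5, assume $A:=A_j>0$ and apply Section 4.2 with this $A$ to every line of $f$ and $g$. Let $e_j$ and $e_j+R_j$ be the smallest and largest lengths of critical intervals, over all these lines.

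(2) *Two lines joined by the plan.* Fix $((s,x'),(t,y'))$ in the support of $\pi$. Write $F=f(\cdot,x')$ and $G=g(\cdot,y')-c'(x',y')$. By (1),
$$G(w)-F(u)\le\tilde h(w-u)\quad\text{for all }u,w\in[N],\qquad G(t)-F(s)=\tilde h(t-s).\tag{4}$$

*Claim.* If $w-u\ge v_0$ and $G(w)-F(u)\ge A$, then $G(w)-F(u)=A$. Moreover, for every $v\in V$, the interval $[u,w-v]$ is critical for $F$ and $[u+v,w]$ is critical for $G$.

Indeed, $\tilde h(w-u)\ge A>0$ forces $w-u>v_1$, so both intervals are nonempty and lie in $[u,w]$. By (4), $F(w-v)\ge G(w)$ and $G(u+v)\le F(u)$. Both intervals therefore rise by at least $G(w)-F(u)\ge A$, and the maximality of $A$ gives the Claim.

(3) *Tops go to tops, and bottoms come from bottoms.* Suppose $s$ is a top of $F$, with $[u,s]$ critical. Then
$$\tilde h(t-u)\ge G(t)-F(u)=A+\tilde h(t-s).$$
Since $t-u>t-s$ and $\tilde h$ is nonincreasing up to $v_1$, this forces $t-u>v_1$. The Claim for $(u,t)$ shows that $\tilde h(t-s)=0$ and that $t$ is a top of $G$.

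Suppose instead that $t$ is a bottom of $G$, with $[t,w]$ critical. Then $G(w)-F(s)=A+\tilde h(t-s)$. The same argument for $(s,w)$ shows that $\tilde h(t-s)=0$ and that $s$ is a bottom of $F$.

In both cases $t-s\in V$ and $F(s)=G(t)$. Hence the blocks containing $s$ and $t$ have the same level $\ell$.

(4) *The slope increases.* In either case of Step 3, let $u$ be the left end of the segment containing $s$, and let $w$ be the right end of the segment containing $t$. Then $F(u)=\ell$, $G(w)=\ell+A$ and $w-u\ge t-s\ge v_0$. By the Claim, $J=[u,w-v_0]$ is critical for $F$ and $J'=[u+v_0,w]$ is critical for $G$. By Lemma 1(i), they lie in the blocks of $s$ and $t$, respectively.

If $z\in J$ is a bottom of $F$, the Claim for $(z,w)$ shows that $z+V$ consists of bottoms of $G$ in $J'$. If $z\in J'$ is a top of $G$, the Claim for $(u,z)$ shows that $z-V$ consists of tops of $F$ in $J$.

Count with respect to $F$ in $J$ and with respect to $G$ in $J'$. Put $a=N^-(J)\ge1$ and $b=N^+(J')\ge1$. Adding $V$ or $-V$ to a nonempty finite set of integers enlarges it by at least $\omega$, so
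$$N^-(J')\ge a+\omega,\qquad N^+(J)\ge b+\omega.$$
Lemma 1(iii) now gives $\kappa(s,x')\le a/(b+\omega)$ and $\kappa(t,y')\ge(a+\omega)/b$. Lemma 1(ii) gives $a+b+\omega\le R_j+2$. Therefore
$$\kappa(t,y')\ge\Theta\,\kappa(s,x'),\qquad \Theta:=\min_{\substack{a,b\in\mathbb Z_{\ge1}\\ a+b\le R_j+2-\omega}}\Big(1+\frac\omega a\Big)\Big(1+\frac\omega b\Big).\tag{5}$$
There is a top of $f$ or a bottom of $g$, and it has positive mass. So at least one pair in the support falls under Step 3. The minimum is thus over a nonempty set, and $R_j\ge\omega$.

(5) *Conservation of mass.* With $S$ as in (3), put
$$\Sigma=\sum_{x'}S(f(\cdot,x'))\min_s\mu(s,x'),\qquad \Sigma'=\sum_{y'}S(g(\cdot,y'))\min_t\nu(t,y').$$
All mass leaving a top of $f$ arrives at a top of $g$. Integrating (5) against $\pi$ gives
$$\Sigma\le\sum_{\text{tops of }f}\mu\,\kappa^{1/2}\le\Theta^{-1/2}\sum_{\text{tops of }g}\nu\,\kappa^{1/2}\le\Theta^{-1/2}\lambda_\nu\Sigma'.$$
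All mass arriving at a bottom of $g$ comes from a bottom of $f$. Hence
$$\Sigma'\le\sum_{\text{bottoms of }g}\nu\,\kappa^{-1/2}\le\Theta^{-1/2}\sum_{\text{bottoms of }f}\mu\,\kappa^{-1/2}\le\Theta^{-1/2}\lambda_\mu\Sigma.$$
One of $\Sigma,\Sigma'$ is positive, so both are. Multiplying gives $\Theta\le\lambda$.

The function $x\mapsto\log(1+\omega/x)$ is convex and decreasing, so $\sqrt\Theta\ge1+2\omega/(R_j+2-\omega)$. Combined with $\Theta\le\lambda$, this gives $R_j+2\ge\omega\Lambda(\lambda)$. We have shown that
$$A_j>0\quad\Longrightarrow\quad R_j\ge\max\{\omega,\ \omega\Lambda(\lambda)-2\}.\tag{6}$$

(6) *Summing over the tilts.* Suppose $A_k>0$. In case (b), $R_1\le L-2$ gives $\lambda\ge\Theta\ge\lambda_c$, a contradiction.

In case (a), we have $A_j>0$ for all $j\le k$. For $j<k$, take a critical interval for $\tau_j$ and one for $\tau_{j+1}$. Let their lengths be $e,e'$, and let the untilted potentials rise by $E,E'$ over them. Maximality gives
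$$E-\tau_je\ge E'-\tau_je',\qquad E'-\tau_{j+1}e'\ge E-\tau_{j+1}e.$$
Adding these yields $e'\le e$. Thus $e_{j+1}+R_{j+1}\le e_j$. All lengths lie in $[1,L-1]$, so $\sum_{j\le k}R_j\le L-2$. Together with (6), this contradicts (a).

Hence $A_k=0$, and so $\varphi(s+1,x')-\varphi(s,x')\le\tau_k$. If a pair in the support has $v=t-s\ge1$, then (1) gives
$$h(v)-h(v-1)\le\varphi(s+1,x')-\varphi(s,x')\le\tau_k,$$
so $v\le k\omega$. Reflecting $[N]$ gives the bounds in the other direction. ∎

Theorem 2 has two consequences. The first is the inequality needed for fusion.

**Corollary 3 (Lipschitz bound on the lattice).** *Under Assumption 1, let $\lambda>1$, let $\operatorname{rat}(\mu)\operatorname{rat}(\nu)\le\lambda$, and put $k=k_+(\lambda)$. Then for every $q\in\Delta_n$,*
$$W_2^2(q,\nu)\ge W_2^2(\mu,\nu)-(2k-1)W_1(q,\mu).\tag{7}$$
*In particular, $W_1(\mu,\nu)\le W_2^2(\mu,\nu)\le(2k-1)W_1(\mu,\nu)$.*

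*Proof.* If $\lambda\neq\lambda_c$, apply Theorem 2 along each axis $j$ with $h(v)=\delta_j^2v^2$. It shows that $\varphi$ is $(2k-1)$-Lipschitz for $d_1$. By (1),
$$W_2^2(q,\nu)\ge\langle\psi,\nu\rangle-\langle\varphi,q\rangle=W_2^2(\mu,\nu)-\langle\varphi,q-\mu\rangle,$$
which gives (7). If $\lambda=\lambda_c$, mix $\mu$ and $\nu$ with a small amount of $p^0$. This brings the product of the ratios below $\lambda_c$, and (7) passes to the limit. For the last statement, take $q=\nu$ and use (2). ∎

For $\rho\ge L$ we have $\lambda_\rho^2\le(1+\frac2{L-1})^2\le\lambda_c$. Thus $W_2^2=W_1$ between any two shifted rewards of magnitude at most $\sigma/\rho$. On that set, $\mathcal F$ is exactly the objective of a Wasserstein median.

The second consequence shows that the constant $\Lambda$ cannot be improved.

**Corollary 4 (Sharp bound for Brenier maps).** *Let $\mu,\nu$ be positive probability densities on a box in $\mathbb R^m$ whose first side is $[0,1]$. Suppose their values on any line parallel to the first axis have ratios at most $\lambda_\mu$ and $\lambda_\nu$. Then the Brenier map $\mathsf T$ from $\mu$ to $\nu$ satisfies*
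$$\operatorname*{ess\,sup}_x|\mathsf T_1(x)-x_1|\le\tanh\big(\tfrac14\log(\lambda_\mu\lambda_\nu)\big).$$
*For every $m$, $\lambda_\mu$ and $\lambda_\nu$, some pair of densities attains equality.*

*Proof.* We may assume $\lambda:=\lambda_\mu\lambda_\nu>1$, since the case $\lambda=1$ follows by a limit. Write $\Lambda=\Lambda(\lambda)$. For an integer $\zeta\ge3$, put $k=\lfloor\zeta/\Lambda\rfloor+1$. As $k\Lambda>\zeta$, we can choose $\omega$ with $k(\omega\Lambda-2)>\zeta\omega-2$.

Cut every side of the box into $L=\zeta\omega$ equal parts, and move the mass of each cell to its center. The bounds on ratios along lines are preserved. Let $h$ interpolate $(v/L)^2$ linearly between multiples of $\omega$, and let $c'$ be the squared distance in the other coordinates. By Theorem 2, optimal plans are supported on
$$|y_1-x_1|\le k/\zeta\le1/\Lambda+1/\zeta.$$
The cost is within $\zeta^{-2}$ of the quadratic cost, and the discretized marginals converge in $W_2$ as $\zeta\to\infty$. Any weak limit point of the plans is therefore a quadratic optimal plan between $\mu$ and $\nu$. That plan is unique and is induced by $\mathsf T$ (Brenier, 1991), which proves the bound.

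For equality, put $\theta=1/\Lambda$ and $a=(1-\theta)/2$. Let $\mu$ be proportional to $\lambda_\mu$ on $\{x_1\le a\}$ and to $1$ elsewhere. Let $\nu$ be proportional to $1$ on $\{x_1\le a+\theta\}$ and to $\lambda_\nu$ elsewhere. Since $\lambda a^2=(a+\theta)^2$, we have $\mu(x_1\le a)=\nu(x_1\le a+\theta)$. The Brenier map is the continuous monotone rearrangement in $x_1$, and it sends $a$ to $a+\theta$. ∎

### 5.2 How Many Clients May Fail

**Theorem 5 (Error bound with faulty clients).** *Suppose Assumptions 1 and 2 hold. Let $\|r^\star\|_\infty<\sigma$ and $p^\star=T_\sigma(r^\star)$. Let $\lambda\ge\lambda_\rho\operatorname{rat}(p^\star)$ and $k=k_+(\lambda)$, and assume $2k\beta<1$. Then every $q\in\Delta_n$ with $\mathcal F(q)\le\min\mathcal F+\eta$ satisfies*
$$W_1(q,p^\star)\le\frac{2k\sum_{i\in H}\alpha_iW_1(p_i,p^\star)+\eta}{1-2k\beta}.\tag{8}$$
*If $\|\hat r_i-r^\star\|_1\le\varepsilon_i$ for $i\in H$, then every barycenter gives*
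$$\|\bar r_{Z(r^\star)}-r^\star\|_1\le\frac{4k\Gamma}{1-2k\beta}\sum_{i\in H}\alpha_i\varepsilon_i.\tag{9}$$

*Proof.* (1) *Comparing objectives.* Put $\theta=W_1(q,p^\star)$ and $\theta_i=W_1(p_i,p^\star)$. For a faulty client, (7) gives
$$W_2^2(q,p_i)-W_2^2(p^\star,p_i)\ge-(2k-1)\theta.$$
For an honest client, (2) gives $W_2^2(q,p_i)\ge\theta-\theta_i$, and Corollary 3 gives $W_2^2(p^\star,p_i)\le(2k-1)\theta_i$. Summing,
$$\eta\ge\mathcal F(q)-\mathcal F(p^\star)\ge(1-2k\beta)\theta-2k\sum_{i\in H}\alpha_i\theta_i,$$
which is (8).

(2) *Returning to rewards.* The identity
$$Z(r^\star)(p_i-p^\star)=(\hat r_i-r^\star)-p_i\,\mathbf 1^\top(\hat r_i-r^\star)$$
shows that $Z(r^\star)\|p_i-p^\star\|_1\le2\varepsilon_i$. Also $\bar r_{Z(r^\star)}-r^\star=Z(r^\star)(\bar p-p^\star)$. Combining these with (2) and (8) at $\eta=0$ gives (9). ∎

Whenever $\|r^\star\|_\infty\le\sigma/\rho$, one may take $\lambda=\lambda_\rho^2$. The right side of (9) then does not depend on the faulty uploads. The guarantee also passes to control. By Theorem 2 of Millard and Baheri, in a finite MDP with discount $\gamma$, a policy optimal for $r$ loses at most $\frac2{1-\gamma}\|r-r^\star\|_\infty$ in return under $r^\star$. The loss of the fused policy is therefore at most
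$$\frac{8k\Gamma}{(1-\gamma)(1-2k\beta)}\sum_{i\in H}\alpha_i\varepsilon_i .$$

We now show that the condition on $\beta$ is essentially necessary.

**Theorem 6 (Breakdown point and exact recovery).** *Under Assumptions 1 and 2,*
$$\frac1{2k_+(\lambda_\rho)}\le\beta^{\rm bd}(\rho)\le\frac1{2k_-(\lambda_\rho)},\qquad \frac1{2k_+(\lambda_\rho^2)}\le\beta^{\rm ex}(\rho)\le\frac1{2k_-(\lambda_\rho^2)}.$$
*If $\beta>1/(2k_-(\lambda_\rho))$, the fusion breaks down whatever the honest clients upload. In particular:*

(i) *$\beta^{\rm bd}=\frac12$ if $\rho\ge\lceil L^2/2\rceil/L$, and $\beta^{\rm bd}\le\frac14$ otherwise.*

(ii) *$\beta^{\rm bd}=\frac1{2(L-1)}$ if $\rho+\sqrt{\rho^2-1}<\frac{L-1}{L-2}$.*

(iii) *If $\rho\to\infty$ and $\rho/L\to0$, then $\beta^{\rm bd}\sim\rho/L$ and $\beta^{\rm ex}\sim\rho/(2L)$, uniformly in the dimension and the spacings.*

(iv) *$\beta^{\rm ex}=\frac12$ if and only if $\lambda_\rho^2\le\lambda_c$. This holds whenever $\rho\ge L$, and for odd $L$ only then.*

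*Proof.* (1) *Lower bounds.* Apply (9) with $r^\star=0$ and $\lambda=\lambda_\rho$. For $\beta<1/(2k_+(\lambda_\rho))$, it bounds $\|\bar r\|_1$ in terms of the honest uploads alone. For exact recovery, apply (9) with $\lambda=\lambda_\rho^2$ and $\varepsilon_i=0$.

(2) *A pair that forces long moves.* Let $\lambda_\mu,\lambda_\nu\ge1$ with $\lambda=\lambda_\mu\lambda_\nu>1$. Put $k=k_-(\lambda)$, $j=k-1$, $a=\lfloor(L-j)/2\rfloor$ and $b=\lceil(L-j)/2\rceil$. Since $k\le L-1$, we have $a,b\ge1$. We claim that
$$(1+j/a)(1+j/b)<\lambda.\tag{10}$$
For $j=0$ this is clear. For $j=1$ the left side is $\lambda_c<\lambda$. For $j\ge2$ we have $j<(L-1)/\Lambda(\lambda)$ and $a,b\ge(L-1-j)/2$, so the left side is at most $\big(\frac{L-1+j}{L-1-j}\big)^2<\lambda$.

Let $\mu$ be proportional to $\lambda_\mu$ on $\{x_1\le a\}$ and to $1$ elsewhere. Let $\nu$ be proportional to $1$ on $\{x_1\le a+j\}$ and to $\lambda_\nu$ elsewhere. By (10),
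$$\mu(x_1\le a)=\frac{\lambda_\mu a}{\lambda_\mu a+j+b}>\frac{a+j}{a+j+\lambda_\nu b}=\nu(x_1\le a+j).$$
An optimal plan from $\mu$ to $\nu$ therefore puts some mass $\theta>0$ on pairs with $y_1-x_1\ge k$.

(3) *A profitable step.* Move the sources of these pairs one step forward along the first axis, and call the new first marginal $q$. Then
$$W_2^2(q,\mu)\le\theta\delta_1^2,\qquad W_2^2(q,\nu)\le W_2^2(\mu,\nu)-(2k-1)\theta\delta_1^2.$$
So if $\beta>1/(2k)$, then $\mu$ does not minimize
$$\mathcal F_0=(1-\beta)W_2^2(\cdot,\mu)+\beta W_2^2(\cdot,\nu).$$

(4) *Upper bounds.* Let $\xi=-1$ on $\{x_1\le a+j\}$ and $\xi=1$ elsewhere.

For exact recovery, take $\lambda_\mu=\lambda_\nu=\lambda_\rho$. Let $r^\star=1$ on $\{x_1\le a\}$ and $r^\star=-1$ elsewhere, and let the faulty clients upload $\xi$. Then $\sigma=\rho$, $p^\star=\mu$ and $\mathcal F=\mathcal F_0$, so $\bar p\ne p^\star$.

For breakdown, take $\lambda_\mu=1$ and $\lambda_\nu=\lambda_\rho$, so that $\mu=p^0$. Let the faulty clients upload $M\xi$ with $M\to\infty$. For large $M$, we have $\sigma=\rho M$ and each faulty $p_i$ equals $\nu$. Each honest $p_i$ tends to $p^0$. Thus $\mathcal F\to\mathcal F_0$ uniformly on $\Delta_n$, and every limit point of barycenters minimizes $\mathcal F_0$. The barycenters stay away from $p^0$, and $\|\bar r\|_1=n\rho M\|\bar p-p^0\|_1\to\infty$.

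(5) *The special cases.* The condition $\lambda_\rho\le\lambda_c$ is equivalent to
$$\rho\ge1+\frac{2\lfloor(L-1)^2/4\rfloor}{L}=\frac{\lceil L^2/2\rceil}{L},$$
which gives (i). In (ii), $\Lambda(\lambda_\rho)<2$ gives $\lambda_\rho>9>\lambda_c$, and $k_-=k_+=L-1$. Part (iii) follows from $\Lambda(\lambda_\rho)\sim2\rho$ and $\Lambda(\lambda_\rho^2)=\rho$. For (iv), note that $\lambda_c\ge\big(\frac{L+1}{L-1}\big)^2$, with equality for odd $L$. ∎

The critical shift depends only on the longest axis. Adding state or action coordinates that are no longer than it multiplies the number of lattice points, but leaves every bound in Theorem 6 unchanged.

## 6. Worked Examples

We evaluate Theorem 6 on lattices of the sizes used by Millard and Baheri, with the metric of Assumption 1. The values come from the formulas, and no experiments were run.

### 6.1 Grid-World Navigation

Their largest grid-world has $L=20$ and twenty clients. Table 1 lists the breakdown point at several shifts.

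**Table 1.** Breakdown point for $L=20$.

| $\rho$ | $1.001$ | $2$ | $3$ | $4.5$ | $[6,10)$ | $\ge10$ |
|---|---|---|---|---|---|---|
| $\beta^{\rm bd}$ | $\frac1{38}$ | $[\frac1{22},\frac1{12}]$ | $[\frac1{10},\frac18]$ | $\frac16$ | $\frac14$ | $\frac12$ |

For $\rho\le1.2$ we have $k_-(\lambda_\rho)\ge11$, so a single one of twenty equally weighted clients can break the fusion. For $\rho\ge10$, nine together cannot. For $\rho\ge20$, eleven correct clients determine the output exactly.

### 6.2 Control Lattices

The $32\times21\times5$ Pendulum lattice reaches breakdown point $1/2$ at $\rho=16$. The $5\times5\times7\times5\times2$ CartPole lattice has a higher dimension, but reaches it already at $\rho=25/7$.

## 7. Discussion

The results suggest choosing $\rho=L$. For $\|r^\star\|_\infty\le\sigma/\rho$, the error bound (9) then holds with $k=1$ against any faulty minority. They also reveal a cost of refinement. At a fixed $\rho$, the breakdown point decays like $1/L$, so a finer lattice needs a proportionally larger shift.

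The analysis has three limitations. First, at intermediate shifts where $k_-<k_+$, we do not determine the thresholds exactly. Second, Theorem 6 concerns the unregularized barycenter, as does the theory of Millard and Baheri, whereas their implementation is entropic. With one marginal fixed, the entropy of a plan varies by at most $\log n$. Regularization of strength $\varepsilon_{\rm reg}$ therefore gives (8) with $\eta=\varepsilon_{\rm reg}\log n$, and the lower bound on $\beta^{\rm bd}$ persists if $\varepsilon_{\rm reg}=O(1/\sigma)$. We make no such claim for fixed $\varepsilon_{\rm reg}$. Third, the attacks use step functions. If uploads must lie in a feature span, the guarantees still hold, but the upper bounds are proved only when the span contains those functions.

## 8. Conclusion

The constant that makes rewards positive also controls how many faulty clients barycentric fusion tolerates. As it grows, the breakdown point goes from $1/(2(L-1))$ to $1/2$, which is reached exactly at $\rho=\lceil L^2/2\rceil/L$. The cause is a dimension-free limit on how far optimal transport moves mass between measures of bounded oscillation. The exact intermediate thresholds, and the behavior at fixed entropic regularization, remain to be determined.
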